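\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}

\begin{document}

\title{Sharp Group Testing Thresholds for Randomly Sampled Rows of Kautz--Singleton and Other Incoherent Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonadaptive group testing with a uniformly random set of $d$ defectives among $N$ items, and show that the thresholds of the Bernoulli design do not depend on independence within a test. Take any binary matrix with constant row and column weights and density $(\nu+o(1))/d$, whose coherence and normalized second eigenvalue are $o(1/\log N)$, and use $T$ of its rows drawn at random. For $d=o(N)$, the threshold for recovering all but $o(d)$ defectives is $T=d\ln(N/d)/I_\nu$, where $I_\nu$ is the mutual information between a Poisson$(\nu)$ number of defectives and the test outcome. This holds for every fixed finite-output channel in which one extra defective changes the outcome distribution. For noiseless tests and $d\le N^{1-\Omega(1)}$, the exact recovery threshold also equals that of the Bernoulli design. The order $1/\log N$ in the hypothesis is best possible. In particular, if $N=q^k$ with $k\ge3$, $q\sim d/\ln2$ and $d=\Omega(\log^2N)$, then $(1+\varepsilon)d\log_2(N/d)$ random rows of the full-length Kautz--Singleton matrix suffice for exact recovery, matching the counting bound. The results are information-theoretic, and we do not give an efficient decoder. The proof shows that, given any side information, a fresh test is nearly as informative as an idealized hash of the defectives.
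\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman's proposal to pool blood samples \cite{dorfman}. Among $N$ items, $d$ are defective, and a test applied to a pool reports whether the pool contains a defective. We consider \emph{nonadaptive} testing, where the pools are the rows of a binary matrix fixed in advance. The survey \cite{survey} describes the many applications.

Two recovery guarantees are commonly studied. In \emph{combinatorial} group testing, every defective set must be identified. The classical solution is the Kautz--Singleton (KS) matrix \cite{ks}, which is built from a Reed--Solomon code and has more than $d^2$ rows. In \emph{probabilistic} group testing, the defective set is random and a vanishing error probability is allowed. The benchmark is then the counting bound $T\ge(1-o(1))d\log(N/d)$ on the number of tests.

For random matrices, the leading constants are well understood when $d=\Theta(N^\theta)$. The Bernoulli design, whose entries are independent, has a sharp threshold that meets the counting bound for $\theta\le1/3$ \cite{sc,aldridge}. Designs with independent columns of nearly constant weight extend this to $\theta\le0.409$, and attain the best threshold of any design for every $\theta$ \cite{optimal}. These analyses rely heavily on independence. To rule out a competing set, one computes the probability that a test gives it the same outcome as the true set. This probability involves up to $2d$ entries of a row.

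For structured matrices that computation is unavailable. A row of the KS matrix, for instance, is determined by two field elements. The bounds we know of therefore come from decoders that examine one item at a time. Mazumdar \cite{mazumdar} gave guarantees in terms of minimum and average distance. Inan \emph{et al.}~\cite{inan} showed that $O(d\log N)$ rows of the KS matrix suffice when $d=\Omega(\log^2N)$. Tran and Scarlett \cite{ts} lowered the constant to $1/\ln2\approx1.443$ for the COMP and DD decoders, and asked how many tests an optimal decoder needs. Behind their question is a more general one: which properties of a design determine its threshold?

We answer the general question for designs whose rows are sampled at random from a given matrix. Two pairwise quantities are enough. Suppose that the matrix has constant row and column weights and density $\Theta(1/d)$, and that its coherence and normalized second eigenvalue are $o(1/\log N)$. Then the thresholds depend only on the density. We prove this for approximate recovery when $d=o(N)$, over general noisy channels (Theorem~\ref{thm:approx}), and for noiseless exact recovery when $d\le N^{1-\Omega(1)}$ (Theorem~\ref{thm:exact}). The hypothesis cannot be weakened to $c/\log N$ for any constant $c>0$.

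As a consequence, random rows of the full-length KS matrix meet the counting bound when $N=q^k$, $k\ge3$, $q\sim d/\ln 2$ and $d=\Omega(\log^2N)$. In the same range, the Reed--Solomon code can be replaced by any linear code of relative distance $1-o(1/\log N)$ with no zero coordinate. The theorems also apply to $2$-designs and to edge-detecting queries on random hypergraphs.

We stress two limitations. Our decoder samples from the posterior distribution, and is not efficient. Also, we select individual rows at random, whereas the matrix in \cite{inan,ts} consists of all rows at $\Theta(\log N)$ evaluation points. We do not determine the optimal threshold of that matrix.

\section{Problem Setup and KS Construction}\label{sec:setup}

We write $\log$ for the binary logarithm and $\ln$ for the natural logarithm. Entropy $H$, mutual information $I$ and the binary entropy function $h$ are in nats. Limits are taken as $N\to\infty$, and we put
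\begin{equation}
L:=\ln(N/d).
\end{equation}

The defective set $S$ is a uniformly random $d$-subset of $[N]=\{1,\dots,N\}$. A test is a set $G\subseteq[N]$, and for $A\subseteq[N]$ we write $Z_A:=|G\cap A|$. The outcome $Y$ of the test is drawn from $Q(\cdot\mid Z_S)$, independently across tests. Here $Q$ is a fixed channel from the nonnegative integers to a finite alphabet. The noiseless model is $Y=\mathbf 1\{Z_S\ge1\}$.

For $\nu>0$, let $I_\nu$ be the mutual information across $Q$ when the input is $Z\sim\Poi(\nu)$. We call $Q$ \emph{sensitive} at $\nu$ if the inputs $Z$ and $Z+1$ give different output distributions. This implies $I_\nu>0$. The noiseless channel, all its noisy versions of positive capacity, and threshold tests are sensitive at every $\nu$.

A decoder sees the tests and their outcomes, and returns a $d$-set $\widehat S$. We consider two criteria:
\begin{itemize}
\item \emph{approximate recovery}: $\E|S\setminus\widehat S|=o(d)$;
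\item \emph{exact recovery}: $P_e:=\Pr(\widehat S\ne S)\to0$.
\end{itemize}

\subsection{Incoherent Ensembles}

An \emph{ensemble} is the distribution of a random test $G$. The main example is a uniformly random row of a fixed binary matrix. Our design consists of $T$ independent tests $G_1,\dots,G_T$ from the ensemble, drawn independently of $S$. We write $O_i=(G_i,Y_i)$ and $O^T=(O_1,\dots,O_T)$. The symbol $\E_x$ denotes expectation over $G$ alone, conditioned on $x\in G$.

\begin{definition}\label{def:params}
An ensemble is \emph{regular with density $p$} if $|G|=pN$ always and $\Pr(x\in G)=p$ for all $x$. Its \emph{coherence} is
\begin{equation}
\mu:=\max_{x\ne x'}\Pr(x'\in G\mid x\in G).
\end{equation}
Its \emph{second eigenvalue} is the least $\lambda$ such that every real function $g$ of $G$ satisfies
\begin{equation}\label{eq:lambda}
\frac1N\sum_{x\in[N]}\big(\E_x g-\E g\big)^2\le\lambda\Var(g).
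\end{equation}
\end{definition}

Equivalently, $\lambda$ is the second largest eigenvalue of the stochastic matrix with entries $\Pr(x'\in G\mid x\in G)/(pN)$. For the rows of a fixed matrix, $\mu$ is the largest overlap of two columns divided by the column weight, and $\lambda$ is the squared ratio of the second singular value to the first.

\begin{definition}[Incoherence]\label{def:incoherent}
A sequence of regular ensembles is \emph{incoherent with load $\nu\in(0,\infty)$} if
\begin{equation}
d=o(N),\qquad pd\to\nu,\qquad(\mu+\lambda)\ln N\to0.
\end{equation}
\end{definition}

Averaging over $x'$ gives $\mu\ge(pN-1)/(N-1)=(1-o(1))p$, so incoherence forces $d=\omega(\log N)$. The condition on $\mu$ is mild. The distance criterion of \cite{ks} for zero-error recovery requires $\mu<1/d$.

\subsection{Kautz--Singleton Construction}

Let $\mathcal C\subseteq\mathbb F_q^n$ be a code with $N$ codewords, one for each item. Its KS matrix has a row for each pair $(a,b)\in[n]\times\mathbb F_q$, which contains the codewords $f$ with $f_a=b$. In the classical case, $\mathcal C$ consists of the polynomials of degree less than $k$, evaluated at $n$ distinct points. The matrix is \emph{full-length} if $n=q$.

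\begin{lemma}[Examples]\label{lem:examples}
The following ensembles are regular.

\noindent\textup{(i)} The KS rows of a linear code of dimension at least $2$, with no zero coordinate and relative distance $1-\Delta$. Here $p=1/q$ and $\lambda\le\mu=\Delta$.

\noindent\textup{(ii)} The KS rows of a union of cosets of the polynomials of degree less than $2$ among those of degree less than $k$, at any $n\ge k$ distinct points. Here $p=1/q$, $\mu\le(k-1)/n$ and $\lambda\le1/n$.

\noindent\textup{(iii)} The blocks of a $2$-design with block size $pN$. Here $\mu\le p$ and $\lambda\le1/(pN)$.

\noindent\textup{(iv)} Edge-detecting queries: the items are the $r$-subsets of $[v]$, and a test contains those inside a random $m$-subset of $[v]$, where $r<m<v$. Here $p=\binom mr/\binom vr$, $\mu\le m/v$ and $\lambda\le r/m$.
\end{lemma}

The verification is in Appendix~\ref{app:examples}. Part (ii) allows $N$ to be any multiple of $q^2$, so it is not confined to the exponents $\theta=1/k$.

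\subsection{Existing Bound for the Kautz--Singleton Construction}

For later comparison, we recall the best bound we know of for the classical construction.

\begin{theorem}[\cite{ts}]\label{thm:old}
Let $N=q^k$ with $k\ge2$, $q/d\to1/\ln2$ and $d=\Omega(\log^2N)$. For each $\varepsilon>0$, the number of evaluation points can be chosen so that the KS matrix has at most $(1/\ln2+\varepsilon)d\log N$ rows, and both COMP and DD have $P_e\to0$ in the noiseless model.
\end{theorem}

\section{Universal Thresholds for Sampled Rows}\label{sec:main}

Except in Section~\ref{sec:tight}, we fix an incoherent sequence of ensembles with load $\nu$.

\subsection{Warm-up: Typical Defective Sets}

The analysis in \cite{ts} rests on the concentration of the number of distinct roots of $d$ random polynomials. Our first lemma is a version of that fact for any incoherent ensemble.

\begin{lemma}[Local Poisson law]\label{lem:local}
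Fix $\varphi:\mathbb Z_{\ge0}\to[0,1]$ and $\delta>0$, and let $\bar\varphi$ be the mean of $\varphi$ under $\Poi(\nu)$. With probability $1-o(1)$, the set $S$ satisfies
\begin{align}
\big|\E_x\varphi(Z_{S\setminus\{x\}})-\bar\varphi\big|&\le\delta\quad\text{for all }x\in[N],\label{eq:local}\\
\big|\E[\varphi(Z_S)\mid S]-\bar\varphi\big|&\le\delta.\label{eq:global}
\end{align}
\end{lemma}

This compares $S$ with single items, which is enough for COMP. An optimal decoder must compare $S$ with whole sets.

\begin{lemma}[Mixing]\label{lem:mixing}
Fix $M\ge1$ and $\delta\in(0,1)$. With probability $1-o(1)$, the following holds for every $A\subseteq[N]$ with $|A|\le d$: at most $\delta|A|$ items $x\in S\setminus A$ satisfy
\begin{equation}\label{eq:mixing}
\E_x\min(Z_A,M)>p|A|+\delta.
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
There are too many sets $A$ for a union bound. Since $\mu\ln N\to0$, however, a violation is already visible in a random subset of $A$ of size about $|A|/\ln N$. There are only $e^{O(|A|)}$ such subsets, and \eqref{eq:lambda} is strong enough to handle all of them. This is Maurey's empirical method, familiar from the study of sampled Fourier matrices \cite{rv}. Both lemmas are proved in Appendix~\ref{app:typical}.
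\end{proof}

\subsection{Extension to Arbitrary Side Information}

We next ask what a fresh test looks like to an observer who already knows something about $S$. By \emph{side information} we mean any finite-valued random variable $W$ defined jointly with $S$. Fresh tests and their noise are independent of $(S,W)$.

The next lemma is the core of the paper. It splits $S$ into a part $B$ that is cheap to describe given $W$, and a remainder that meets a fresh test in a Poisson number of items.

\begin{lemma}[Conditional Poisson law]\label{lem:poisson}
Fix $\xi,\kappa\in(0,1)$. For all large $N$ and every side information $W$, there is a random set $B\subseteq S$ with $H(B\mid W)\le\kappa dL$ and the following property. Put $U=S\setminus B$ and $\rho=|U|/d$, and let $G$ be independent of $(S,W,B)$. Then
\begin{equation}\label{eq:poisson}
\E\sup_{0\le u\le1}\Big|\E\big[u^{Z_U}\mid W,B,G\big]-e^{-\nu\rho(1-u)}\Big|\le\xi.
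\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
Choose $B$ nearly as large as its description cost permits. Then reveal a small random subset $P$ of $U$. By the choice of $B$, most items of $U$ still have small posterior probability. Lemma~\ref{lem:mixing}, applied to two posterior samples, shows that such items are spread evenly over the tests.

The revealed items lying in $G$ give a thinned view of $Z_U$, and the thinning can be inverted. Moreover, the tests through an item $x$ are nearly disjoint elsewhere, so few of them can influence whether $x$ has become likely. Together these facts show that the generating function $\Phi$ of $Z_U$ nearly satisfies $\Phi'=\nu\rho\Phi$. The full proof is in Appendix~\ref{app:poisson}.
\end{proof}

Revealing a random subset is the pinning technique of Montanari \cite{montanari}. The differential equation is a form of the Stein--Chen identity \cite{chen}. The use of many nearly disjoint tests through one item is in the spirit of Katz and Trevisan \cite{kt}.

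We now compare a test with an observation that is easy to analyze. Fix $\gamma\in(0,1)$, and put
\begin{equation}
m=\lceil e^{\gamma L}\rceil,\qquad\alpha=\frac{I_\nu}{d\ln m}.
\end{equation}
Let $s_{(1)}<\dots<s_{(d)}$ be the defectives. An \emph{ideal observation} $V$ is blank with probability $1-\alpha$. Otherwise it consists of a uniformly random function $\chi:[N]\to[m]$ and the list $\chi(s_{(1)}),\dots,\chi(s_{(d)})$. On average, this list has length $I_\nu$ nats.

\begin{lemma}[Comparison]\label{lem:compare}
Fix $\gamma,\xi\in(0,1)$. For all large $N$ and every side information $W$, a fresh test with its outcome, $O=(G,Y)$, and a fresh ideal observation $V$ satisfy
\begin{equation}
I(S;O\mid W)\ge I(S;V\mid W)-\xi.
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
Take $B$ from Lemma~\ref{lem:poisson}. The hash values of $B$ are nearly known already, so $V$ supplies at most about $I_\nu\E\rho$ nats. The test sees a $\Poi(\nu\rho)$ number of unknown defectives, and this supplies at least about $I_\nu\E\rho$ nats. See Appendix~\ref{app:approx}.
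\end{proof}

\subsection{Main Bound}

\begin{theorem}[Approximate recovery]\label{thm:approx}
Consider an incoherent sequence of ensembles with load $\nu$, a channel that is sensitive at $\nu$, and a fixed $\varepsilon\in(0,1)$.

\noindent\textup{(i)} If $T\ge(1+\varepsilon)d\ln(N/d)/I_\nu$, then a sample $\widehat S$ from the posterior distribution satisfies $\E|S\setminus\widehat S|=o(d)$.

\noindent\textup{(ii)} If $T\le(1-\varepsilon)d\ln(N/d)/I_\nu$, then every decoder has $\E|S\setminus\widehat S|\ge(\varepsilon-o(1))d$.
\end{theorem}

\begin{proof}[Proof sketch]
Replace the tests by ideal observations one at a time. Lemma~\ref{lem:compare} applies at each step, with all other observations serving as $W$. This is the argument by which the ``less noisy'' order of K\"orner and Marton \cite{km} tensorizes. The ideal observations nearly determine $S$, so $H(S\mid O^T)=o(dL)$. A further test then carries almost no information, and by Lemma~\ref{lem:local} this forces $\widehat S$ to be close to $S$. Part (ii) is Fano's inequality. The full proof is in Appendix~\ref{app:approx}.
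\end{proof}

\textbf{Comparison with existing works.} For the Bernoulli design with noiseless or symmetric-noise tests, the approximate recovery threshold is due to Scarlett and Cevher \cite{sc}. The distance-based bounds of \cite{mazumdar} apply to structured matrices, but do not identify the threshold. Theorem~\ref{thm:approx} obtains it from pairwise hypotheses alone.

Two results outside group testing are similar in form. Coherence $O(1/\log N)$ suffices for the Lasso with a random support \cite{cp}, and random puncturings of low-bias codes behave like random linear codes for local properties \cite{gm}. Neither result gives the threshold here, which is a property of all $d$ defectives jointly.

\subsection{Infeasibility of Larger Coherence}\label{sec:tight}

The order $1/\log N$ in Definition~\ref{def:incoherent} is best possible.

\begin{lemma}\label{lem:tight}
For every $c>0$ there are an $\varepsilon>0$ and regular ensembles with $d=\Theta(N^{1/3})$, $pd\to\ln2$ and $(\mu+\lambda)\ln N\le c$, for which $\lceil(1+\varepsilon)d\log(N/d)\rceil$ noiseless tests do not allow approximate recovery.
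\end{lemma}

\begin{proof}[Proof sketch]
A KS matrix with only $O(d\log N)$ rows meets these conditions, and then a constant fraction of the sampled rows are repeats. See Appendix~\ref{app:examples}.
\end{proof}

\subsection{Extension to Exact Recovery}

For noiseless tests we have $I_\nu=h(e^{-\nu})$. Exact recovery faces a second obstacle, namely defectives that are never tested apart from the other defectives. Define
\begin{equation}\label{eq:Tstar}
T^*_\nu:=\max\left\{\frac{d\ln(N/d)}{h(e^{-\nu})},\ \frac{d\ln d}{\nu e^{-\nu}}\right\}.
\end{equation}

\begin{theorem}[Exact recovery]\label{thm:exact}
Consider noiseless tests from an incoherent sequence of ensembles with load $\nu$. Suppose that $d\le N^{1-\Omega(1)}$, and fix $\varepsilon\in(0,1)$.

\noindent\textup{(i)} If $T\ge(1+\varepsilon)T^*_\nu$, then with probability $1-o(1)$, $S$ is the only $d$-set consistent with the outcomes.

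\noindent\textup{(ii)} If $T\le(1-\varepsilon)T^*_\nu$, then every decoder has $P_e\to1$.
\end{theorem}

\begin{proof}[Proof sketch]
By Theorem~\ref{thm:approx}, it suffices for (i) to exclude consistent sets close to $S$. Each defective is the only defective in $\Omega(\log N)$ tests. Lemma~\ref{lem:mixing} shows that a small set of nondefectives cannot cover these tests for an equal number of defectives. Part (ii) follows from counting and a second moment calculation. The full proof is in Appendix~\ref{app:exact}.
\end{proof}

At $\nu=\ln2$, we have $T^*_\nu=\max\{d\log(N/d),2d\log d\}$. Combining this with Lemma~\ref{lem:examples} gives the following.

\begin{corollary}\label{cor:ks}
Let $q/d\to1/\ln2$ and $d\le N^{1/3+o(1)}$, and fix $\varepsilon>0$. Then $\lceil(1+\varepsilon)d\log(N/d)\rceil$ random rows allow exact noiseless recovery in each of these cases:

\noindent\textup{(i)} the KS matrix of Lemma~\ref{lem:examples}(ii), with $k=\lceil\log_qN\rceil$ and any $n=\omega(k\log N)$ evaluation points;

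\noindent\textup{(ii)} the KS matrix of any linear code over $\mathbb F_q$ with no zero coordinate and relative distance $1-o(1/\log N)$.
\end{corollary}

If $d=\Omega(\log^2N)$, then $k\log N=o(q)$, so case (i) includes the full-length matrix. By Markov's inequality, all but a vanishing fraction of the row choices give a fixed matrix with $P_e\to0$. Such a matrix is specified by $2T$ field elements.

\textbf{Comparison with existing works.} After optimizing over $\nu$, the expression \eqref{eq:Tstar} is the threshold of the Bernoulli design \cite{sc,aldridge}. For $N=q^k$ with $k\ge3$, Corollary~\ref{cor:ks} needs $(1-1/k+\varepsilon)d\log N$ rows of the full-length KS matrix, and no design needs asymptotically fewer. Theorem~\ref{thm:old} uses about $1.443\,d\log N$ rows of the same matrix, although its rows are explicit and its decoders are fast. For $\theta>1/3$, Theorem~\ref{thm:exact}(ii) shows that independent rows from an incoherent ensemble cannot match the optimal designs of \cite{optimal}.

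The theorems also apply when the application restricts the pools. Consider learning a uniformly random $r$-uniform hypergraph with $d$ edges on $v$ vertices, where a query asks whether a vertex set contains an edge. Let $r$ be fixed, $N=\binom vr$, and $d=\Theta(N^\theta)$ with $\theta\in(0,1)$. Query sets of size $m\sim v(\ln2/d)^{1/r}$ form an incoherent ensemble with load $\ln2$, by Lemma~\ref{lem:examples}(iv). The counting bound is therefore attained for approximate recovery at every such $\theta$, and for exact recovery at $\theta\le1/3$. For the closely related Erd\H{o}s--R\'enyi model with $r=2$, the achievability bounds of Li, Fresacher and Scarlett \cite{lfs} exceed the counting bound by a constant factor.

\section{Conclusion}

When tests are sampled independently from a regular ensemble whose coherence and second eigenvalue are $o(1/\log N)$, the recovery thresholds above depend on the ensemble only through its density. The remaining structure of the KS matrix has no effect on them. Three questions remain open here:
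\begin{itemize}
\item Does the KS matrix meet the counting bound for $k\ge3$ when it consists of all rows at $\Theta(\log N)$ evaluation points? Our proof needs each test to be fresh, and does not control $q$ tests that share an evaluation point.
\item Can the hypothesis on $\lambda$ be dropped? For linear codes it follows from the hypothesis on $\mu$.
\item Which incoherent ensembles can be decoded in polynomial time near the threshold?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{dorfman} R. Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol. 14, no. 4, 1943.
\bibitem{survey} M. Aldridge, O. Johnson, and J. Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol. 15, 2019.
\bibitem{ks} W. Kautz and R. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 10, no. 4, 1964.
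\bibitem{sc} J. Scarlett and V. Cevher, ``Phase transitions in group testing,'' in \emph{Proc. SODA}, 2016.
\bibitem{aldridge} M. Aldridge, ``The capacity of Bernoulli nonadaptive group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, 2017.
\bibitem{optimal} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, ``Optimal group testing,'' \emph{Combin. Probab. Comput.}, vol. 30, no. 6, 2021.
\bibitem{mazumdar} A. Mazumdar, ``Nonadaptive group testing with random set of defectives,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016.
\bibitem{inan} H. A. Inan, P. Kairouz, M. Wootters, and A. \"Ozg\"ur, ``On the optimality of the Kautz-Singleton construction in probabilistic group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 9, 2019.
\bibitem{ts} T.-K. Tran and J. Scarlett, ``Improved constants in the Kautz--Singleton construction for probabilistic group testing,'' arXiv:2611.25468, 2026.
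\bibitem{rv} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 61, no. 8, 2008.
\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, no. 4, 2008.
\bibitem{chen} L. H. Y. Chen, ``Poisson approximation for dependent trials,'' \emph{Ann. Probab.}, vol. 3, no. 3, 1975.
\bibitem{kt} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. STOC}, 2000.
\bibitem{km} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{cp} E. J. Cand\`es and Y. Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol. 37, no. 5A, 2009.
\bibitem{gm} V. Guruswami and J. Mosheiff, ``Punctured low-bias codes behave like random linear codes,'' in \emph{Proc. FOCS}, 2022.
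\bibitem{lfs} Z. Li, M. Fresacher, and J. Scarlett, ``Learning Erd\H{o}s-R\'enyi random graphs via edge detecting queries,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{freedman} D. A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol. 3, no. 1, 1975.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{godsil} C. Godsil and K. Meagher, \emph{Erd\H{o}s--Ko--Rado Theorems: Algebraic Approaches}. Cambridge Univ. Press, 2016.
\end{thebibliography}

\appendices

\section*{Table of Notation}

\noindent\begin{tabularx}{\columnwidth}{lX}
\toprule
Notation & Meaning\\
\midrule
$N,\ d,\ S$ & Number of items, number of defectives, defective set\\
$L$ & $\ln(N/d)$\\
$G,\ Y,\ O$ & A test, its outcome, and the pair $(G,Y)$\\
$Z_A$ & $|G\cap A|$\\
$\E_x$ & Expectation over $G$ given $x\in G$\\
$p,\ \nu$ & Density, and the limit of $pd$\\
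$\mu,\ \lambda$ & Coherence and second eigenvalue\\
$Q,\ I_\nu$ & Channel, and its information under $\Poi(\nu)$\\
$W,\ V$ & Side information, ideal observation\\
$B,\ U,\ \rho$ & Cheap part of $S$, the remainder, and $|U|/d$\\
$P,\ C,\ \Lambda$ & Revealed items, likely items, and $U\setminus C$\\
\bottomrule
\end{tabularx}

\section{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:mixing} (Typical Defective Sets)}\label{app:typical}

We first collect facts used throughout the appendices. For a fixed set $X$ with $\bar m=d|X|/N$, we have $\E\binom{|S\cap X|}{j}\le\bar m^j/j!$ for every $j$. Hence, for $b\ge1$ and $a>0$,
\begin{equation}\label{eq:tail}
\E b^{|S\cap X|}\le e^{\bar m(b-1)},\quad\Pr(|S\cap X|\ge a)\le(e\bar m/a)^a.
\end{equation}
The same bounds hold for a binomial variable of mean $\bar m$. In particular, all exponential moments of $Z_S$ stay bounded. Since $d\to\infty$ and $pN\to\infty$, the factorial moments also show that $|S\cap X|$ converges in law to $\Poi(\nu)$ when $|X|\in\{pN-1,pN\}$.

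Regularity gives, for any fixed set $A$ and function $g$,
\begin{equation}\label{eq:sizebias}
\E[Z_A\,g(G)]=p\sum_{x\in A}\E_xg(G).
\end{equation}
Finally, if $X\subseteq[N]$ is random with $\E|X|\le\beta d$ and $\beta\le1$, then subadditivity and concavity of entropy give
\begin{equation}\label{eq:setentropy}
H(X)\le Nh(\beta d/N)\le\beta dL+d.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:local}}

For \eqref{eq:local}, fix $x$ and put $F(S)=\E_x\varphi(Z_{S\setminus\{x\}})$. Let $b(x)=0$ and $b(x')=\Pr(x'\in G\mid x\in G)$ for $x'\ne x$. For \eqref{eq:global}, put $F(S)=\E[\varphi(Z_S)\mid S]$ and $b\equiv p$.

In both cases $\E F\to\bar\varphi$, $b\le2\mu$ and $\sum_{x'}b(x')\le pN$. Exchanging an item $x'\in S$ for an item $x''$ changes $F$ by at most $b(x')+b(x'')$.

Reveal the defectives $s_1,\dots,s_d$ in random order, and let $D_i$ be the increments of the Doob martingale of $F$. Given $s_1,\dots,s_{i-1}$, couple the cases $s_i=x'$ and $s_i=x''$ by transposing $x'$ and $x''$ in the rest of the sample. The two resulting sets are equal or differ by one exchange. It follows that $|D_i|\le b(s_i)+\bar b_i$, where $\bar b_i$ is the conditional mean of $b(s_i)$. We have $\bar b_i\le pN/(N-d)\le2p$. Thus $|D_i|\le4\mu$, and the conditional variance of $D_i$ is at most $16\mu p$.

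Freedman's inequality \cite{freedman} bounds the probability of a deviation $a$ by $2\exp(-a^2/(2\sigma^2+2ca/3))$, where $c$ bounds the increments and $\sigma^2$ bounds the sum of the conditional variances. Therefore
\begin{equation}
\Pr(|F-\E F|>\delta/2)\le2e^{-\Omega(1/\mu)}=N^{-\omega(1)}.
\end{equation}
A union bound over $x$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:mixing}}

Put $\eta=1/\ln N$, so that $\mu/\eta\to0$ and $\lambda/\eta\to0$. For $A_0\subseteq[N]$, define
\begin{align}
f_{A_0}(x)&=\eta^{-1}\Pr(G\cap A_0\ne\varnothing\mid x\in G),\\
X(A_0)&=\{x:f_{A_0}(x)>p|A_0|/\eta+\delta/4\}.
\end{align}
The function $g=\eta^{-1}\mathbf1\{G\cap A_0\ne\varnothing\}$ has mean at most $p|A_0|/\eta$ and second moment at most $p|A_0|/\eta^2$. By \eqref{eq:lambda} and Chebyshev's inequality,
\begin{equation}
\frac{|X(A_0)|}{N}\le\frac{16\lambda p|A_0|}{\eta^2\delta^2}.
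\end{equation}
If $j\ge1$ and $|A_0|\le2\eta j$, then $\E|S\cap X(A_0)|\le\epsilon_Nj$, where $\epsilon_N=32\lambda pd/(\eta\delta^2)\to0$. There are at most $(N+1)^{2\eta j}\le e^{3j}$ such sets $A_0$. By \eqref{eq:tail}, with probability at least
\begin{equation}
1-\sum_{j\ge1}e^{3j}(2e\epsilon_N/\delta)^{\delta j/2}=1-o(1),
\end{equation}
we have, for all integers $j\ge1$,
\begin{equation}\label{eq:goodevent}
|S\cap X(A_0)|<\delta j/2\quad\text{whenever }|A_0|\le2\eta j.
\end{equation}

Fix an $S$ satisfying \eqref{eq:goodevent}. Suppose that $|A|=j\le d$, and that the set $R$ of items of $S\setminus A$ satisfying \eqref{eq:mixing} has $|R|>\delta j$. For $x\in R$ we have $\delta<\E_xZ_A\le\mu j$. Thus $\eta j\ge\delta\eta/\mu\to\infty$.

Form $A_0$ by keeping each element of $A$ independently with probability $\eta$. Since $pj=O(1)$, Chebyshev's inequality shows that with probability $1-o(1)$,
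\begin{equation}\label{eq:A0size}
|A_0|\le2\eta j\quad\text{and}\quad p|A_0|/\eta\le pj+\delta/4.
\end{equation}
Fix $x\in R$. The inequality $1-(1-\eta)^z\ge\eta z-(\eta z)^2$, used at $z=\min(Z_A,M)$, shows that the mean $\bar f$ of $f_{A_0}(x)$ satisfies
\begin{equation}
\bar f\ge\E_x\min(Z_A,M)-\eta M^2\ge pj+3\delta/4.
\end{equation}
Since $x\notin A$, deleting one element of $A_0$ lowers $f_{A_0}(x)$ by at most $\mu/\eta$. These decrements sum to at most $f_{A_0}(x)$, because a test is lost only when it contains a single element of $A_0$. The Efron--Stein inequality \cite[Thm.~3.1]{blm} bounds the variance by the expected sum of the squared decrements, so $\Var f_{A_0}(x)\le(\mu/\eta)\bar f$. Hence
\begin{equation}
\Pr\big(f_{A_0}(x)\le pj+\tfrac\delta2\big)\le\frac{(\mu/\eta)\bar f}{(\bar f-pj-\delta/2)^2}=o(1).
\end{equation}
All these estimates are uniform in $A$ and $x$.

So each $x\in R$ has probability at least $1/2$ of lying in $X(A_0)$ while \eqref{eq:A0size} holds. Some $A_0$ satisfying \eqref{eq:A0size} therefore has $|R\cap X(A_0)|\ge|R|/2>\delta j/2$. This contradicts \eqref{eq:goodevent}.

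\section{Proof of Lemma~\ref{lem:poisson} (Conditional Poisson Law)}\label{app:poisson}

Let $K$ be a positive integer, let $t=\kappa/(2K)$, and let $\tau\in(0,1)$. We specify $K$ and $\tau$ at the end. The $o(1)$ terms below may depend on these constants, but not on $W$ or $u$.

\subsection{Choosing the Cheap Part}

For $0\le i\le K$, let $\phi_i$ be the supremum of $\E|B|/d$ over all random sets $B\subseteq S$, defined jointly with $(S,W)$, such that $H(B\mid W)\le2it\,dL$. The sequence $\phi_i$ is nondecreasing and lies in $[0,1]$. Hence $\phi_{i+1}-\phi_i\le1/K$ for some $i<K$. Choose a set $B$ that is feasible for this $i$ and has $\E|B|/d\ge\phi_i-1/K$. Then $H(B\mid W)\le\kappa dL$.

Given $(S,W,B)$, form $P\subseteq U$ by keeping each item independently with probability $t$. Define
\begin{align}
\pi(x)&=\Pr(x\in U\mid W,B,P),\\
C&=\{x:\pi(x)>\tau\},\qquad\Lambda=U\setminus C.
\end{align}
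Then $P\subseteq C$ and $|C|\le d/\tau$.

The set $B'=B\cup(U\cap C)$ is determined by $W$, $B$, $P$ and a choice of subset of $C$. By \eqref{eq:setentropy} and $L\to\infty$,
\begin{align}
H(B'\mid W)&\le H(B\mid W)+tdL+d+d/\tau\nonumber\\
&\le2(i+1)t\,dL
\end{align}
for large $N$. Thus $\E|B'|\le\phi_{i+1}d$, which gives
\begin{equation}\label{eq:fewheavy}
\E|U\cap C|\le2d/K.
\end{equation}

\subsection{Unlikely Items Are Evenly Spread}

Let $G$ be independent of $(S,W,B,P)$, and put
\begin{equation}
D=\E\big[Z_\Lambda-p|\Lambda|\ \big|\ W,B,P,G\big].
\end{equation}
We claim that for large $N$,
\begin{equation}\label{eq:D}
\E D^2\le c_1\sqrt\tau,
\end{equation}
where $c_1$ depends only on $\nu$.

Let $S'$ be a conditionally independent copy of $S$ given $(W,B,P)$, also independent of $G$, and let $\Lambda'=S'\setminus(B\cup C)$. Both $S$ and $S'$ are uniform $d$-sets. Since $\E Z_A=p|A|$ for fixed $A$,
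\begin{equation}\label{eq:replica}
\E D^2=\E[Z_\Lambda Z_{\Lambda'}]-p^2\E\big[|\Lambda||\Lambda'|\big].
\end{equation}
Moreover, $\E|\Lambda\cap\Lambda'|=\E\sum_{x\notin C}\pi(x)^2\le\tau d$.

Put $M=\tau^{-1/2}$. We have $z\le\min(z,M)+z^2/M$, and $\E[Z_SZ_{S'}^2]\le\E Z_S^3=O(1)$ by H\"older's inequality. Using \eqref{eq:sizebias}, we obtain
\begin{equation}\label{eq:truncate}
\E[Z_\Lambda Z_{\Lambda'}]\le p\,\E\sum_{x\in\Lambda}\E_x\min(Z_{\Lambda'},M)+O(\sqrt\tau).
\end{equation}
Apply Lemma~\ref{lem:mixing} with $\delta=\tau$ and $A=\Lambda'$. This is allowed even though $\Lambda'$ depends on $S$, since the lemma holds for all $A$ simultaneously. On its event, the sum in \eqref{eq:truncate} is at most
\begin{equation}
|\Lambda|\big(p|\Lambda'|+\tau\big)+M\big(\tau d+|\Lambda\cap\Lambda'|\big).
\end{equation}
Off that event, which has probability $o(1)$, the sum is at most $Md$. Substituting into \eqref{eq:replica} gives
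\begin{equation}
\E D^2\le pd\big(\tau+2M\tau+o(1)\big)+O(\sqrt\tau),
\end{equation}
which proves \eqref{eq:D}.

\subsection{Inverting the Thinning}

Fix $u\in[0,1]$, and put $v=1-(1-u)/t$. Then $1-t+tv=u$ and $|v|\le1/t$. Define
\begin{equation}
\Xi=v^{|G\cap P|},\qquad\Xi_x=v^{|(G\setminus\{x\})\cap P|},
\end{equation}
with $0^0=1$. Write $\E_P$ for expectation over $P$ given $(S,W,B,G)$. Then $\E_P\Xi=u^{Z_U}$, and $\E_P\Xi_x=u^{Z_U-1}$ for $x\in G\cap U$.

Both $\E_P\Xi^2$ and $\E_P\Xi_x^2$ are at most $(1+1/t)^{Z_S}$. By \eqref{eq:tail},
\begin{equation}
\E\big[(1+Z_S)(1+1/t)^{Z_S}\big]\le c_2,
\end{equation}
where $c_2$ depends only on $t$ and $\nu$. Since $\Xi$ is a function of $(P,G)$, the Cauchy--Schwarz inequality and \eqref{eq:D} give
\begin{align}
&\E\Big|\E\big[\Xi\,(Z_\Lambda-p|\Lambda|)\ \big|\ W,B,G\big]\Big|\nonumber\\
&\qquad=\E\Big|\E[\Xi D\mid W,B,G]\Big|\le\sqrt{c_1c_2}\,\tau^{1/4}.\label{eq:weighted}
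\end{align}

To evaluate the left side, we must show that $\Xi$ is nearly uncorrelated with $\Lambda$. Fix $(S,W,B)$, and let $F$ be a function of $P$ with values in $[0,1]$. Expand it in the orthonormal product basis of the independent indicators $\mathbf1\{x\in P\}$, with coefficients $\widehat F(J)$ for $J\subseteq U$. For a set $\Gamma$, put
\begin{equation}
\sigma_F^2(\Gamma):=\Var\big(\E[F\mid P\cap\Gamma]\big)=\sum_{\varnothing\ne J\subseteq\Gamma\cap U}\widehat F(J)^2.
\end{equation}
We use two properties of this quantity.

First, any function $F'$ of $P\cap\Gamma$ has covariance with $F$ at most $(\E_PF'^2)^{1/2}\sigma_F(\Gamma)$ in absolute value.

Second, suppose that $\Gamma$ is random and contains each item with probability at most $\beta$. Then it contains each nonempty $J$ with probability at most $\beta$. By Parseval's identity, the mean of $\sigma_F^2(\Gamma)$ is at most $\beta$.

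For $x\in U$, let $F_x=\mathbf1\{x\in\Lambda\}$ and $\ell_x=\E_PF_x$. Note that $\ell_x$ does not depend on $G$. If $x\in\Lambda$, then $x\notin P$, so $\Xi F_x=\Xi_xF_x$. By the first property,
\begin{equation}\label{eq:first}
\E_P[\Xi Z_\Lambda]=u^{Z_U-1}\sum_{x\in G\cap U}\ell_x+e_1,
\end{equation}
where the first term is zero if $Z_U=0$, and
\begin{equation}
|e_1|\le(1+1/t)^{Z_S/2}\sum_{x\in G\cap U}\sigma_{F_x}(G\setminus\{x\}).
\end{equation}
Given $x\in G$, the set $G\setminus\{x\}$ contains each item with probability at most $\mu$. The Cauchy--Schwarz inequality and the second property give
\begin{align}
(\E|e_1|)^2&\le c_2\,p\,\E\sum_{x\in U}\E_x\sigma^2_{F_x}(G\setminus\{x\})\nonumber\\
&\le c_2\,pd\,\mu=o(1).
\end{align}
The same argument with $F=|\Lambda|/d$, $\Gamma=G$ and $\beta=p$ gives
\begin{equation}\label{eq:second}
\E_P\big[\Xi\,p|\Lambda|\big]=u^{Z_U}p\sum_{x\in U}\ell_x+e_2,
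\end{equation}
with $\E|e_2|\le pd\sqrt{c_2p}=o(1)$.

\subsection{The Differential Equation}

Replace each $\ell_x$ by $1$ in \eqref{eq:first} and \eqref{eq:second}. As $u\in[0,1]$, each right side changes in mean absolute value by at most
\begin{equation}
p\,\E\sum_{x\in U}(1-\ell_x)=p\,\E|U\cap C|\le2pd/K,
\end{equation}
by \eqref{eq:fewheavy}. The two main terms become $Z_Uu^{Z_U-1}$ and $pd\rho\,u^{Z_U}$.

Let $\Phi(u)=\E[u^{Z_U}\mid W,B,G]$, and note that $\rho$ is a function of $B$. Then \eqref{eq:weighted} yields, uniformly in $u$,
\begin{equation}\label{eq:ode}
\E\big|\Phi'(u)-\nu\rho\Phi(u)\big|\le\frac{4\nu}{K}+\sqrt{c_1c_2}\,\tau^{1/4}+o(1).
\end{equation}
Choose $K$ so that $4\nu/K\le\xi/3$. This fixes $t$ and $c_2$. Then choose $\tau$ so that the second term is at most $\xi/3$. The right side of \eqref{eq:ode} is at most $\xi$ for large $N$.

Since $\Phi(1)=1$, we have
\begin{equation}
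e^{-\nu\rho(1-u)}-\Phi(u)=\int_u^1e^{-\nu\rho(w-u)}(\Phi'-\nu\rho\Phi)(w)\,dw.
\end{equation}
The supremum in \eqref{eq:poisson} is therefore at most $\int_0^1|\Phi'-\nu\rho\Phi|$. Taking expectations completes the proof.

\section{Proofs of Lemma~\ref{lem:compare} and Theorem~\ref{thm:approx} (Main Result for Approximate Recovery)}\label{app:approx}

\subsection{Proof of Lemma~\ref{lem:compare}}

Take $B$ from Lemma~\ref{lem:poisson}, applied with small constants $\xi_0$ and $\kappa$ in the roles of $\xi$ and $\kappa$.

We first bound the information in $V$. Given $\chi$ and $B$, the hash list is determined by the ranks in $S$ of the elements of $B$, together with $|U|$ hash values. The ranks take at most $2^d$ values. Since $\ln m\ge\gamma L$,
\begin{align}
I(S;V\mid W)&\le\alpha\big(H(B\mid W)+d\ln2+\E|U|\ln m\big)\nonumber\\
&\le I_\nu\big(\E\rho+\kappa/\gamma+o(1)\big).\label{eq:idealupper}
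\end{align}
Choose $\kappa$ so that $I_\nu\kappa/\gamma\le\xi/3$.

We now turn to $O$. It is independent of $(W,B)$ given $S$, so
\begin{equation}\label{eq:genie}
I(S;O\mid W)=I(S,B;O\mid W)\ge I(S;Y\mid W,B,G).
\end{equation}
Given $(W,B,G)$, the count $Z_B$ is known, and $Y$ depends on $S$ only through $Z_U$. We show that both counts are nearly Poisson.

Applying \eqref{eq:global} to the indicator of each integer shows that the law of $Z_S$ given $S$ tends to $\Poi(\nu)$ in total variation, in probability. Hence
\begin{equation}
\E\sup_u\Big|\E[u^{Z_S}\mid W,B]-e^{-\nu(1-u)}\Big|=o(1).
\end{equation}
Also $\E[u^{Z_S}\mid W,B]=\E[u^{Z_B}\Phi(u)\mid W,B]$, with $\Phi$ as in Appendix~\ref{app:poisson}. Together with \eqref{eq:poisson}, this gives
\begin{equation}\label{eq:knownpgf}
\E\sup_u\Big|\E[u^{Z_B}\mid W,B]-e^{-\nu(1-\rho)(1-u)}\Big|\le e^\nu\xi_0+o(1).
\end{equation}

For each $\zeta>0$ there is a $\zeta'>0$ with the following property. If a law on $\mathbb Z_{\ge0}$ has generating function within $\zeta'$ of that of $\Poi(a)$ on $[0,1]$, for some $a\in[0,\nu]$, then it is within $\zeta$ of $\Poi(a)$ in total variation. Otherwise we could take a sequence of counterexamples along which $a$ converges, contradicting the continuity theorem for generating functions.

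By \eqref{eq:poisson}, \eqref{eq:knownpgf} and Markov's inequality, two expected total variation distances can therefore be made arbitrarily small by the choice of $\xi_0$. One is between $\Poi(\nu\rho)$ and the law of $Z_U$ given $(W,B,G)$. The other is between $\Poi(\nu(1-\rho))$ and the law of $Z_B$ given $(W,B)$.

For a fixed finite output alphabet, mutual information is bounded. It is also uniformly continuous in the input law, uniformly over channels. So for small $\xi_0$ and large $N$,
\begin{equation}\label{eq:iota}
I(S;Y\mid W,B,G)\ge\E\,\iota(\rho)-\xi/3.
\end{equation}
Here $\iota(\rho)=I(Z_1;Y\mid Z_2)$, where $Z_1\sim\Poi(\nu\rho)$ and $Z_2\sim\Poi(\nu(1-\rho))$ are independent and $Y\sim Q(\cdot\mid Z_1+Z_2)$.

It remains to show that $\iota(\rho)\ge\rho I_\nu$ for $\rho=j/d$. Write the input as a sum of $d$ independent $\Poi(\nu/d)$ variables $X_1,\dots,X_d$. The terms
\begin{equation}
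I(X_i;Y\mid X_1,\dots,X_{i-1})=I(X_i;Y,X_1,\dots,X_{i-1})
\end{equation}
are nondecreasing in $i$, by symmetry. They sum to $I_\nu$, and the last $j$ of them sum to $\iota(j/d)$. This proves the inequality. The lemma now follows from \eqref{eq:idealupper}, \eqref{eq:genie} and \eqref{eq:iota}.

\subsection{The Conditional Entropy Is Small}

We show that for every fixed $\varepsilon'\in(0,1)$,
\begin{equation}\label{eq:smallentropy}
H(S\mid O^{T'})=o(dL),\qquad T'=\lceil(1+\varepsilon')dL/I_\nu\rceil.
\end{equation}
Fix $\gamma,\xi\in(0,1)$, and let $V_1,\dots,V_{T'}$ be independent ideal observations. Put
\begin{equation}
W_i=(O_1,\dots,O_{i-1},V_{i+1},\dots,V_{T'}).
\end{equation}
Lemma~\ref{lem:compare} gives $H(S\mid W_i,O_i)\le H(S\mid W_i,V_i)+\xi$. These inequalities telescope to
\begin{equation}\label{eq:hybrid}
H(S\mid O^{T'})\le H(S\mid V_1,\dots,V_{T'})+\xi T'.
\end{equation}

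The number $J$ of ideal observations that are not blank is binomial, with mean $T'\alpha\to(1+\varepsilon')/\gamma$. By Chebyshev's inequality,
\begin{equation}
\Pr(J<1/\gamma)\le2\gamma/\varepsilon'^2+o(1).
\end{equation}
On this event we use the bound $H(S)\le d(L+1)$.

Now condition on a value $J\ge1/\gamma$, so that $m^J\ge N/d$. Split $[N]$ into $d$ intervals of length at most $\lceil N/d\rceil$. The numbers of defectives in the intervals take at most $4^d$ joint values, and they determine which interval contains each $s_{(i)}$. The expected number of points of that interval with the same $J$ hash values as $s_{(i)}$ is at most $1+(N/d)m^{-J}\le2$. By Jensen's inequality, each $s_{(i)}$ has remaining entropy at most $\ln2$. Altogether,
\begin{equation}
H(S\mid V_1,\dots,V_{T'})\le\big(2\gamma/\varepsilon'^2+o(1)\big)dL+3d\ln2.
\end{equation}
Since $\gamma$ and $\xi$ are arbitrary and $L\to\infty$, \eqref{eq:hybrid} implies \eqref{eq:smallentropy}.

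\subsection{Proof of Theorem~\ref{thm:approx}(i)}

The quantity
\begin{equation}
I(S;O_{i+1}\mid O^i)=H(O_{i+1}\mid O^i)-H(O_1\mid S)
\end{equation}
is nonincreasing in $i$, by exchangeability. Take $\varepsilon'=\varepsilon/2$. By \eqref{eq:smallentropy}, its sum over $T'\le i\le T$ is $o(dL)$, and this sum has $\Omega(dL)$ terms. Hence a fresh test satisfies $I(S;Y\mid O^T,G)=o(1)$.

By sensitivity, there is an output $y_0$ such that $\varphi(z)=Q(y_0\mid z)$ satisfies
\begin{equation}
c_3:=|\E\varphi(Z+1)-\E\varphi(Z)|>0,\qquad Z\sim\Poi(\nu).
\end{equation}
Pinsker's inequality gives
\begin{equation}
\E\big|\varphi(Z_S)-\Pr(Y=y_0\mid O^T,G)\big|=o(1).
\end{equation}
The same holds with $\widehat S$ in place of $S$, because $(\widehat S,O^T,G)$ has the same law as $(S,O^T,G)$. Thus $\E|\varphi(Z_S)-\varphi(Z_{\widehat S})|=o(1)$. By \eqref{eq:sizebias} and the Cauchy--Schwarz inequality,
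\begin{align}
&p\,\E\sum_{x\in\widehat S}\E_x\big|\varphi(Z_S)-\varphi(Z_{\widehat S})\big|\nonumber\\
&\qquad=\E\Big[Z_{\widehat S}\big|\varphi(Z_S)-\varphi(Z_{\widehat S})\big|\Big]=o(1).\label{eq:agree}
\end{align}

Suppose that $x\in\widehat S\setminus S$ and $x\in G$. Then $Z_S=Z_{S\setminus\{x\}}$ and $Z_{\widehat S}=1+Z_{\widehat S\setminus\{x\}}$. Apply \eqref{eq:local} with $\delta=c_3/4$, to $S$ with the function $\varphi$, and to $\widehat S$ with the function $\varphi(\cdot+1)$. With probability $1-o(1)$, every $x\in\widehat S\setminus S$ contributes at least $c_3/2$ to the sum in \eqref{eq:agree}. Since $1/p=O(d)$, we conclude that $\E|S\setminus\widehat S|=\E|\widehat S\setminus S|=o(d)$.

\subsection{Proof of Theorem~\ref{thm:approx}(ii)}

Write $\E|S\setminus\widehat S|=\beta d$. Describing $S\cap\widehat S$ and $S\setminus\widehat S$ separately, and using \eqref{eq:setentropy}, gives $H(S\mid\widehat S)\le\beta dL+2d$. Since $H(S)\ge dL$,
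\begin{equation}\label{eq:fano}
\beta dL\ge dL-I(S;O^T)-2d.
\end{equation}
Finally, $I(S;O^T)\le T\,I(S;O_1)=T(I_\nu+o(1))$, because $Z_S$ converges to $\Poi(\nu)$. Hence $\beta\ge\varepsilon-o(1)$.

\section{Proof of Theorem~\ref{thm:exact} (Main Result for Exact Recovery)}\label{app:exact}

In the noiseless model, the posterior distribution is uniform on the $d$-sets consistent with the outcomes. Let $\mathcal N$ be the number of these sets. A posterior sample equals $S$ with probability $\E[1/\mathcal N]$, and no decoder does better.

Call a test \emph{private for $x$} if it contains $x$ and no defective other than $x$. Given $S$, let $a_x$ be the probability that a test is private for $x$. By \eqref{eq:local} with $\varphi=\mathbf1\{z=0\}$, for every fixed $\delta_1>0$ we have with probability $1-o(1)$ that
\begin{equation}\label{eq:private}
|a_x/(pe^{-\nu})-1|\le\delta_1\quad\text{for all }x\in[N].
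\end{equation}

\subsection{Achievability}

Extra tests cannot increase $\mathcal N$, so take $T=\lceil(1+\varepsilon)T^*_\nu\rceil$. Put $w=pT$. Then $we^{-\nu}\ge(1+\varepsilon-o(1))\ln d$. Also $w=\Omega(\ln N)$, since $d\le N^{1-\Omega(1)}$.

Condition on a set $S$ satisfying \eqref{eq:private} with a small $\delta_1\le1/2$. The number of private tests of $x\in S$ is binomial with mean $Ta_x\ge(1+\varepsilon/2)\ln d$. By the Chernoff bound, for $b\in(0,1)$ it is at most $bTa_x$ with probability at most
\begin{equation}
\exp\big(-Ta_x(1-b\ln(e/b))\big).
\end{equation}
This is $o(1/d)$ for a small constant $b$. Put $c_4=be^{-\nu}/2$. With probability $1-o(1)$, every defective then has at least $c_4w$ private tests.

Fix small constants $\beta,\delta>0$, and suppose that $S$ also satisfies Lemma~\ref{lem:mixing} with $M=1$. Let $R\subseteq S$ and $A\subseteq[N]\setminus S$ have the same size $j$, with $1\le j\le\beta d$. A test meets both $R$ and $A$ with probability at most
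\begin{equation}
p\sum_{x\in R}\E_x\min(Z_A,1)\le p\big(j(pj+\delta)+\delta j\big)\le\zeta pj,
\end{equation}
where $\zeta=2\nu\beta+2\delta$. By the binomial form of \eqref{eq:tail}, the probability that at least $c_4wj$ of the $T$ tests do so is at most $(e\zeta/c_4)^{c_4wj}$. Since $w=\Omega(\ln N)$, we can choose $\beta$ and $\delta$ so that this is at most $N^{-3j}$. There are at most $N^{2j}$ pairs $(R,A)$ of size $j$. So with probability $1-o(1)$, every such pair is met by fewer than $c_4wj$ tests.

If $(S\setminus R)\cup A$ were consistent, then every private test of an item of $R$ would meet $A$. Different defectives have different private tests, so there are at least $c_4wj$ of these. Hence, with probability $1-o(1)$, no consistent $d$-set $S'$ has $1\le|S\setminus S'|\le\beta d$.

By Theorem~\ref{thm:approx}(i) and Markov's inequality, a posterior sample has $|S\setminus\widehat S|\le\beta d$ with probability $1-o(1)$. It therefore equals $S$ with probability $1-o(1)$. Thus $\E[1/\mathcal N]\to1$, and so $\Pr(\mathcal N=1)\to1$.

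\subsection{Converse}

It suffices to treat each term of \eqref{eq:Tstar} separately, with $T$ as large as allowed.

First let $T=\lfloor(1-\varepsilon)dL/h(e^{-\nu})\rfloor$. By \eqref{eq:global} and Chebyshev's inequality, the fraction of negative outcomes tends to $e^{-\nu}$ in probability. So the outcome vector lies, with probability $1-o(1)$, in a fixed set of size $e^{(1-\varepsilon+o(1))dL}$. Given the tests and any randomness of the decoder, each outcome vector is decoded to one set. Since $\binom Nd\ge e^{dL}$, the success probability is $o(1)$.

Next let $T=\lfloor(1-\varepsilon)d\ln d/(\nu e^{-\nu})\rfloor$. Condition on a set $S$ satisfying \eqref{eq:private} with a small $\delta_1$. Let $\mathcal E_x$ be the event that no test is private for $x$. Then
\begin{equation}
\Pr(\mathcal E_x)=(1-a_x)^T\ge d^{-1+\varepsilon/2}.
\end{equation}
For $x\ne x'$, a test is private for both items with probability at most $p\mu$. Hence
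\begin{align}
\Pr(\mathcal E_x\cap\mathcal E_{x'})&\le(1-a_x-a_{x'}+p\mu)^T\nonumber\\
&\le(1+2p\mu)^T\Pr(\mathcal E_x)\Pr(\mathcal E_{x'}).
\end{align}
The first factor is $1+o(1)$, since $pT\mu=O(\mu\ln N)\to0$. By Chebyshev's inequality, the numbers of defective and of nondefective items $x$ for which $\mathcal E_x$ occurs both tend to infinity in probability.

Removing such a defective from $S$ changes no outcome. Adding such a nondefective changes no outcome either, because it lies in no negative test. Every exchange of one for the other thus gives a consistent $d$-set. So $\mathcal N\to\infty$ in probability, and $\E[1/\mathcal N]\to0$.

\section{Proofs of Lemmas~\ref{lem:examples} and~\ref{lem:tight} (Examples and Sharpness)}\label{app:examples}

\subsection{Proof of Lemma~\ref{lem:examples}}

In (i) and (ii), each coordinate $f_a$ of a random codeword $f$ is uniform on $\mathbb F_q$. This gives regularity with $p=1/q$. The coherence is the largest fraction of coordinates on which two codewords agree, which gives the stated values.

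For the second eigenvalue, regard $g$ as a function of the row index $(a,b)$. The left side of \eqref{eq:lambda} is the variance of $\frac1n\sum_ag(a,f_a)$. Suppose that the coordinates split into classes of size at most $n_0$, with coordinates in different classes pairwise independent. The Cauchy--Schwarz inequality within each class bounds this variance by
\begin{equation}
\frac{n_0}{n^2}\sum_a\Var\big(g(a,f_a)\big)\le\frac{n_0}{n}\Var(g).
\end{equation}

In (ii), adding a uniform polynomial of degree less than $2$ preserves the law of $f$. The coordinates are therefore pairwise independent, and we may take $n_0=1$. In (i), take the classes of proportional coordinate functionals. Since the dimension is at least $2$, some nonzero codeword vanishes on any given class. Thus $n_0\le\Delta n$.

In (iii), all pairs of items lie in equally many blocks, so $\mu=(pN-1)/(N-1)\le p$. The stochastic matrix following Definition~\ref{def:params} has diagonal entries $1/(pN)$ and off-diagonal entries $\mu/(pN)$. Hence $\lambda=(1-\mu)/(pN)$.

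In (iv), regularity follows by symmetry. A second $r$-set needs at least one further vertex to be chosen, so $\mu\le(m-r)/(v-r)\le m/v$. By the standard formula for inclusion matrices in the Johnson scheme \cite[Ch.~6]{godsil}, the eigenvalues of the stochastic matrix are among
\begin{equation}
\prod_{i=0}^{j-1}\frac{(r-i)(v-m-i)}{(m-i)(v-r-i)},\qquad0\le j\le\min(r,v-r),
\end{equation}
where $j=0$ corresponds to the constant functions. For $j\ge1$, these are at most $r/m$.

\subsection{Proof of Lemma~\ref{lem:tight}}

Take the classical KS matrix with $k=3$, $N=q^3$, $d=\lceil q\ln2\rceil$ and $n=\lceil3\ln N/c\rceil$. By Lemma~\ref{lem:examples}(ii), $\mu+\lambda\le3/n\le c/\ln N$.

Put $T_0=d\log(N/d)$. Then $T_0/(nq)\to a:=2c/9$. Among $T=\lceil(1+\varepsilon)T_0\rceil$ sampled rows, the expected number of distinct rows is
\begin{equation}
nq\Big(1-\big(1-\tfrac1{nq}\big)^T\Big)=\Big(\frac{1-e^{-a(1+\varepsilon)}}{a}+o(1)\Big)T_0.
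\end{equation}
Since $1-e^{-a}<a$, the coefficient of $T_0$ is bounded below $1$ when $\varepsilon$ is small enough. Each distinct row contributes at most $\ln2$ nats, so $I(S;O^T)\le(1-\Omega(1))dL$. The inequality \eqref{eq:fano} holds for any design, and gives $\E|S\setminus\widehat S|=\Omega(d)$.

\end{document}
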